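\documentclass[onecolumn]{autart}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}

\def\E{\mathbf{E}}
\def\tr{\operatorname{tr}}

\begin{document}

\begin{frontmatter}
\title{On the Complexity of Riccati Synthesis for Distributed Output-Feedback Control over Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\end{frontmatter}

\begin{abstract}
The known solutions of the distributed output-feedback LQG problem contain coupled equations for estimation and control. We show that they cannot be replaced by any fixed number of ordinary Riccati equations. We consider exact synthesis procedures that work for all stable plants with $n$ states, inputs and outputs per node. Arithmetic on $n\times n$ blocks is free. One unit is charged for each Riccati equation or matrix function, of any size, and for each scalar read from a matrix. For a fixed acyclic graph with independent noises, the least charge is of order $n^2$ if some node with a noisy sensor influences another node, and is bounded otherwise. We also show that every nonsingular linear matrix equation reduces, to any prescribed accuracy, to a two-systems problem of proportional size.
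\end{abstract}

\section{INTRODUCTION}
The centralized LQG problem is solved by two Riccati equations, and much of the work on distributed control has been a search for solutions of the same kind. For general information patterns, the optimal controller need not even be linear \cite{wit}. It is linear when the pattern is partially nested \cite{hochu}, as it is over an acyclic graph where each controller receives the measurements made upstream. The controller can then be computed by vectorization \cite{rl}, which takes the system matrices apart into their entries and produces a much larger problem.

Solutions that keep the matrices intact were found for state feedback \cite{sl1,sp}, for partial output feedback \cite{sl2}, and for other problems that split into centralized ones \cite{kl}. In all these cases, the number of Riccati equations is independent of the state dimension.

For output feedback at both nodes of a two-systems chain, Gattami and Khorsand \cite{gk} arrived at four Riccati equations, two of them coupled. They singled out this coupling as the essential difference from centralized control. Lessard and Lall \cite{ll} solved the continuous-time problem by four ordinary Riccati equations and two coupled linear matrix equations, and described the effort as comparable to that of centralized synthesis. Similar coupled equations appear on a finite horizon \cite{ln} and for longer chains \cite{tp}. Sufficient statistics for a larger class of graphs were given in \cite{nl}.

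To our knowledge, it has remained open whether the coupling belongs to the problem or only to these derivations. The order of the controller does not decide this. It can be quadratic in the plant order for some patterns \cite[Remark 5]{nl}, but for two nested systems it is at most twice the plant order \cite{ll}.

In this paper, we show that the coupling belongs to the problem. We count the Riccati equations, other matrix functions, and scalars read from matrices that an exact synthesis procedure uses. If a node with a noisy sensor influences another node, a procedure that works for all stable plants with subsystem dimension $n$ needs a number of order $n^2$. This is the order attained by vectorization. For the remaining graphs, with independent noises, the known splitting argument gives a bounded number. Our second result puts no restriction on the method of computation: the two-systems problem contains, to any accuracy and with proportional size, the general linear matrix equation $\sum_i\mathsf A_iX\mathsf B_i=\mathsf C$.

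The lower bound comes from the rank of a matrix of mixed derivatives. Such ranks were used by Abelson \cite{abelson} for distributed computation, and by Nisan \cite{nisan} for noncommutative formulas. Nisan's palindrome polynomial is closely related to the series (\ref{series}) below. Here the matrix size is fixed, and we compare polynomial rates of growth as the order of the derivatives increases. Lemma~\ref{lem:words} is a version of the classical growth estimate for algebras of generic matrices (see \cite{gkdim}).

\subsection*{Notation}
For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\tr X^TY$. The block diagonal matrix with blocks $X$ and $Y$ is $X\oplus Y$, and $e_i$ is the $i$th unit vector. We write $j\preceq i$ if $j=i$ or the graph has a directed path from $j$ to $i$. Between symmetric matrices or operators, $\preceq$ and $\prec$ have their usual meaning.

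\section{Problem Statement}
Fix a directed acyclic graph with $N$ nodes, and consider the plant
\begin{align*}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
y(t)&=Cx(t)+v(t).
\end{align*}
Node $i$ has state, input and output $x_i,u_i,y_i\in\mathbb R^n$. The blocks $A_{ij},B_{ij},C_{ij}$ vanish unless $i=j$ or there is an arrow from $j$ to $i$. Each node is declared to be either \emph{noisy} or \emph{exact}. At an exact node, $y_i=x_i$. The noises are white and Gaussian with zero mean, and the joint covariance of $w$ and the $v_i$ of the noisy nodes is positive definite. The noises are called \emph{independent} if the pairs $(w_i,v_i)$ of different nodes are independent. We assume throughout that $A$ is stable. Our lower bounds therefore also apply to any larger class of plants.

The input $u_i(t)$ may depend on $y_j(s)$ for $j\preceq i$ and $s\le t-1$. Among the stabilizing linear time-invariant controllers with this structure, we minimize
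\[
J=\lim_{M\to\infty}\frac1M\sum_{t=0}^{M-1}\E
\begin{bmatrix}x(t)\\u(t)\end{bmatrix}^T
\begin{bmatrix}Q&S\\S^T&R\end{bmatrix}
\begin{bmatrix}x(t)\\u(t)\end{bmatrix},
\qquad
\begin{bmatrix}Q&S\\S^T&R\end{bmatrix}\succ0 .
\]
The \emph{first gain} of a controller is the coefficient of $y(t-1)$ in $u(t)$. It equals $C_cB_c$ for any realization $(A_c,B_c,C_c)$. We denote the optimal cost by $J^*$ and the optimal first gain by $\Gamma^*$.

A plant is \emph{simple} if $B$ and $C$ are block diagonal, $Q=R=I$, $S=0$, and the joint noise covariance is the identity. The nodes of a simple plant interact only through $A$. Let $\Omega_n$ be the set of simple plants, parametrized by the free entries of $A,B,C$. It is open, and it is connected because these entries can be scaled down to zero.

Put $n'=\lfloor n/2\rfloor$ and $n''=n-n'$. For $a\in\Omega_{n'}$ and $b\in\Omega_{n''}$, let $a\oplus b\in\Omega_n$ be the plant whose $n\times n$ blocks are the direct sums of the blocks of $a$ and $b$. We call it a \emph{split} plant. It consists of two networks that run side by side.

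Next we make precise what is meant by a solution in terms of Riccati equations. A \emph{procedure} is a finite list of steps, which may depend on $n$ and on the graph. It starts from $I_n$ and the $n\times n$ blocks of the system, weight and covariance matrices. It produces real scalars, and real matrices made of any number of $n\times n$ blocks. The following steps are free:
\begin{itemize}
\item adding, multiplying, transposing or inverting matrices;
\item assembling a matrix from $n\times n$ blocks, or extracting one of its blocks;
\item introducing a scalar constant, or applying any analytic function to available scalars;
\item multiplying a matrix by an available scalar.
\end{itemize}
The following steps are charged one unit each:
\begin{itemize}
\item a \emph{function step} forms $f(M)$, where $f$ is holomorphic on an open set that contains the spectrum of $M$, and $f(\bar z)=\overline{f(z)}$;
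\item a \emph{read} forms the scalar $\tr(\Xi M)$ for a constant matrix $\Xi$, for instance the trace or one entry of $M$.
\end{itemize}
The \emph{length} of a procedure is its number of charged steps. It is \emph{defined} at a plant if all its inverses exist there and all its functions are evaluated inside their domains. This is an open condition.

The domain of $f$ need not be connected, so a spectral projector takes one function step. The same is true of the standard equations of control theory \cite{gl,higham}. If $M_1$ and $M_2$ have disjoint spectra, the solution of $M_1X-XM_2=M_3$ is the upper right block of a spectral projector of $\left[\begin{smallmatrix}M_1&M_3\\0&M_2\end{smallmatrix}\right]$. After removal of the cross term, a Riccati equation reads $X=A^TX(I+GX)^{-1}A+H$. Put
\[
M_1=\begin{bmatrix}A&0\\-H&I\end{bmatrix},\qquad
M_2=\begin{bmatrix}I&G\\0&A^T\end{bmatrix},
\]
and let $P_1,P_2$ be the block rows of the spectral projector of $(M_1+M_2)^{-1}(M_1-M_2)$ for the left half-plane. The stabilizing solution is $X=P_2P_1^T(P_1P_1^T)^{-1}$. Thus, a cascade of $L$ Riccati, Lyapunov and Sylvester equations is a procedure of length $L$. The equations may have any size, and their coefficients may depend on the earlier solutions.

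The objective is to find the least length of a procedure that solves the control problem.

\section{Complexity for Interconnected Systems}

\subsection{\textbf{Main Results}}

\begin{theorem}\label{thm:main}
Fix an acyclic graph and its set of noisy nodes.
\begin{itemize}
\item[(i)] There is a procedure of length $O(N^2n^2)$ that returns the optimal controller and $J^*$ for all stable plants.
\item[(ii)] If no arrow leaves a noisy node, there is a procedure of length at most $2N+1$ that returns the optimal controller and $J^*$ for all stable plants with independent noises.
\item[(iii)] Suppose that an arrow leaves a noisy node. Let a procedure be defined at one split plant, and suppose that it returns $\Gamma^*$, or that it returns $J^*$, on a neighborhood of that plant in $\Omega_n$. Then its length satisfies
\begin{equation}\label{bound}
L\ge\frac{r(r-1)}4,\qquad r=\Big\lfloor\frac n{32}\Big\rfloor .
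\end{equation}
\item[(iv)] If in addition all nodes are noisy and there is an arrow from $j$ to $i$ whenever $j<i$, then (\ref{bound}) also holds with $r=\lfloor N/21\rfloor\lfloor n/2\rfloor$.
\end{itemize}
\end{theorem}

The new parts are (iii) and (iv). A procedure that returns a realization of the optimal controller also gives $\Gamma^*$, by one free step. Hence, already for two systems, no fixed number of ordinary Riccati equations solves the problem for all plants. Part (iv) concerns the full lower-triangular model of \cite{gk}. There, for $N,n\ge2$ and $Nn$ large, the least length has the order $N^2n^2$ of the number of entries in the data.

The second theorem does not refer to procedures.

\begin{theorem}\label{thm:univ}
Let $\kappa\ge1$ and $0<\varepsilon<1$. Consider the equation
\begin{equation}\label{lme}
\sum_{i=1}^q\mathsf A_iX\mathsf B_i=\mathsf C
\end{equation}
in real $d\times d$ matrices, where $\|\mathsf A_i\|,\|\mathsf B_i\|,\|\mathsf C\|_F\le1$ and $\|\sum_i\mathsf A_iX\mathsf B_i\|_F\ge\|X\|_F/\kappa$ for all $X$. Let $X^*$ be its solution. With $O((qd)^3)$ arithmetic operations and square roots, one can construct a number $\lambda$ and a simple plant on the two-systems chain, with both nodes noisy and $n=128qd$, such that:
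\begin{itemize}
\item[(i)] $\lambda$, $J^*/d$ and the entries of the plant are bounded in absolute value by $(2q\kappa/\varepsilon)^c$, where $c$ is an absolute constant;
\item[(ii)] for every controller with $J\le J^*+1$, a specified $d\times d$ block $\Gamma_0$ of its first gain satisfies $\|\lambda\Gamma_0-X^*\|_F\le\varepsilon$.
\end{itemize}
\end{theorem}

\subsection{\textbf{Derivation of the Upper Bounds}}

\subsubsection{Controller Parametrization}
Let $\mathcal G=C(zI-A)^{-1}B$, and let $y^0=y-\mathcal Gu$ be the output of the uncontrolled plant. Call a transfer matrix \emph{structured} if its $(i,j)$ block vanishes unless $j\preceq i$. Structured matrices form an algebra that contains $\mathcal G$. Since $A$ is stable, the admissible controllers are exactly those of the form $u=\mathcal Qy^0$, with $\mathcal Q$ stable, strictly causal and structured. The controller $(I+\mathcal Q\mathcal G)^{-1}\mathcal Q$ has the same first gain as $\mathcal Q$.

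\begin{lemma}\label{lem:analytic}
The optimal controller is unique, and $\Gamma^*$ and $J^*$ are analytic functions of the plant data.
\end{lemma}

\noindent\textit{Proof.}
We have $J=\|\mathcal P_{11}+\mathcal P_{12}\mathcal Q\mathcal P_{21}\|_2^2$, where the $\mathcal P_{ij}\in\mathcal H_\infty$ depend analytically on the data. On the unit circle, $\mathcal P_{12}$ has full column rank because the weight is positive definite. The map $\mathcal P_{21}$ from the noises to $y^0$ has full row rank there. Indeed, a left null vector vanishes at the noisy nodes because of $v$. It also annihilates $C$ because of $w$, so it vanishes at the exact nodes.

The normal equation for $\mathcal Q$, on the structured and strictly causal part of $\mathcal H_2$, therefore has a boundedly invertible operator. This operator and the right side are analytic in the data, and hence so is the solution. \hfill$\square$

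Stacking the free entries of $\mathcal Q$ in one vector gives a standard LQ problem \cite{rl}. Its stabilizing Riccati solution yields a realization of the optimal controller whose entries are analytic in the data. Once the $O(N^2n^2)$ entries of the data have been read, this realization and $J^*$ are obtained by free steps. This proves Theorem~\ref{thm:main}(i).

\subsubsection{Splitting into Centralized Problems}
Part (ii) follows by the argument of \cite{sp,sl2,kl}, which we recall. Let
\[
\bar y_j=C_{jj}(zI-A_{jj})^{-1}w_j+v_j .
\]
Every node with an outgoing arrow is exact, so
\[
y_i^0=\bar y_i+\sum_{j\preceq i,\ j\ne i}\big[C(zI-A)^{-1}\big]_{ij}(zI-A_{jj})\,\bar y_j .
\]
This map from $\bar y$ to $y^0$ is stable, causal and structured, with identity diagonal. Its inverse has the same properties. We may thus write $u=\sum_j\mathcal Q_j\bar y_j$, where $\mathcal Q_j$ acts on the inputs of the nodes $i\succeq j$.

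By independence, the cost is the sum of the costs of $N$ centralized LQG problems. The $j$th has the states and inputs of the nodes $i\succeq j$, the measurement $y_j$, and only the noise $(w_j,v_j)$. It needs one control Riccati equation, and one filter Riccati equation if $j$ is noisy. If $j$ is exact, the prediction error is just $w_j(t-1)$. The resulting realizations are interconnected by free steps, and the total cost is a single trace. The length is at most $2N+1$.

\subsection{\textbf{Derivation of a Matrix Equation}}

\subsubsection{Plant Construction}
Both theorems use the same family of simple plants. Its parameters are an integer $m$, a number $\lambda\ge1$, and $r\times r$ matrices $F_1,\dots,F_m$, $G_1,\dots,G_m$ and $T$. The state is made of \emph{registers} in $\mathbb R^r$. Each register has a \emph{stage}, written as a superscript. In the following equations, the left side is taken at time $t+1$ and the right side at time $t$, and an independent unit noise is added to every register:
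\begin{align*}
\zeta^{g+1}&=\zeta^g, &&0\le g\le m+2,\\
\xi_j^{g+1}&=\lambda\xi_j^g, &&1\le j\le m,\quad 0\le g\le j,\\
\psi_j^{j+3}&=u^{(j)}, &&0\le j\le m,\\
\psi_j^{g+1}&=\psi_j^g, &&0\le j\le m,\quad j+3\le g\le m+2,\\
\eta^1&=\zeta^0+\textstyle\sum_{j=1}^mG_j\xi_j^0,\\
\omega^{m+4}&=T\zeta^{m+3}+\lambda\psi_0^{m+3}+\textstyle\sum_{j=1}^mF_j\psi_j^{m+3}.
\end{align*}
The registers $\zeta^0$ and $\xi_j^0$ contain noise only. For $j\ge1$, the output $y^{(j)}$ is $\lambda\xi_j^{j+1}$ plus unit noise. The output $y^{(0)}$ is the measurement of $\eta^1$. An output has the stage of the register it measures, and $u^{(j)}$ has stage $j+2$.

The $m+3$ registers $\eta^1,\psi_0^g,\omega^{m+4}$ are called \emph{downstream}. The other $(m+2)^2$ registers are \emph{upstream}. Inputs and outputs are located with the registers that they feed or measure. We use two placements in the graph.

\emph{First placement.} Take an arrow that leaves a noisy node. Put the upstream registers at its tail and the downstream registers at its head. The diagonal block of $C$ at the head is $I$, so the head may be noisy or exact. This requires $n\ge(m+2)^2r$.

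\emph{Second placement.} For the graph of Theorem~\ref{thm:main}(iv) and $m=2$, list the $16$ upstream registers by increasing stage, followed by the $5$ downstream registers by increasing stage. In this order, spread each register evenly over its own group of $\lfloor N/21\rfloor$ consecutive nodes.

All remaining free entries of $A,B,C$ are zero. The matrix $A$ raises the stage, so it is nilpotent. In both placements, $u^{(j)}$ has access to $y^{(1)},\dots,y^{(j)}$ but to no downstream output when $j\ge1$, and $u^{(0)}$ has access to $y^{(0)}$.

\subsubsection{Cost Decomposition}
Let $\nu=2$ if the measurement of $\eta^1$ is noisy, and $\nu=1$ if it is exact. Put $c_j=m+2-j$ and
\begin{align}
\pi_j&=\Big(\sum_{i=0}^{j+2}\lambda^{-2i}\Big)^{-1},\qquad H_j=G_jG_j^T,\qquad
M_j=\Big(I+\sum_{i=j}^mc_i^{-1}F_iF_i^T\Big)^{-1},\label{Mj}\\
D&=(1+\nu)(1+c_0\lambda^{-2})I+\sum_{j=1}^m(1-\pi_j+c_0\lambda^{-2})H_j,\label{D}\\
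\mathcal LZ&=ZD+\sum_{j=1}^m\pi_jM_jZH_j.\label{Lop}
\end{align}
The operator $\mathcal L$ is self-adjoint and positive definite, and $0<1-\pi_j\le\lambda^{-2}$.

\begin{lemma}\label{lem:plant}
For a given controller, let $Z/\lambda$ be the block of its first gain from $y^{(0)}$ to $u^{(0)}$. Let $Z^\circ=-\mathcal L^{-1}T$. Then
\begin{align}
J^*&=J_0+(m+4)\|T\|_F^2-\langle T,\mathcal L^{-1}T\rangle,\label{Jstar}\\
J-J^*&\ge\langle Z-Z^\circ,\mathcal L(Z-Z^\circ)\rangle,\label{gap}
\end{align}
where $J_0$ does not depend on $T$. In particular, the optimal controller has $Z=Z^\circ$.
\end{lemma}

\noindent\textit{Proof.}
Assign a variable of stage $g$ at time $t$, together with the noise added to it, to the \emph{batch} $t-g$. The registers of a batch are linear functions of the noises and inputs of that batch. The noises of different batches are independent. Apart from a constant due to unused states, and the cost of unused inputs, $J$ is the expected cost of one batch.

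In $u=\mathcal Qy^0$, split each input into the part formed from outputs of its own batch and a remainder. The remainders in a batch are independent of the noises of that batch, so they add a nonnegative term to its cost. Deleting the remainders and the unused inputs therefore does not increase $J$, and it leaves $Z$ unchanged.

Within a batch, an input can only use outputs of lower stage. Hence $\lambda u^{(0)}=Zy^{(0)}$, and for $j\ge1$ the input $u^{(j)}$ is an arbitrary linear function of $y^{(1)},\dots,y^{(j)}$. The noises added to the $\psi_j^g$, to $\zeta^1,\dots,\zeta^{m+3}$ and to $\omega^{m+4}$ do not enter these outputs. The input $u^{(j)}$ is penalized once directly, and once in each of its $m+1-j$ registers. Thus the cost is
\begin{equation}\label{static}
J_0+(m+3)\|T\|_F^2+\sum_{j=0}^mc_j\E|u^{(j)}|^2
+\E\Big|T\zeta^0+Zy^{(0)}+\sum_{j=1}^mF_ju^{(j)}\Big|^2,
\end{equation}
where $J_0$ depends neither on $T$ nor on the controller.

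The output $y^{(j)}$ is $\lambda^{j+2}\xi_j^0$ plus a noise of covariance $\sum_{i=0}^{j+1}\lambda^{2i}I$. So $\hat\xi_j=\E\{\xi_j^0\,|\,y^{(j)}\}$ is a nonzero multiple of $y^{(j)}$ with covariance $\pi_jI$, and $\tilde\xi_j=\xi_j^0-\hat\xi_j$ has covariance $(1-\pi_j)I$. We have
\[
y^{(0)}=\zeta^0+\sum_{j=1}^mG_j\hat\xi_j+\sum_{j=1}^mG_j\tilde\xi_j+\bar v,
\]
where $\bar v$ has covariance $\nu I$ and all the terms are independent. The cost (\ref{static}) splits accordingly.

The inputs that can respond to $\hat\xi_j$, other than $u^{(0)}$, are $u^{(j)},\dots,u^{(m)}$. For any vector $\beta$,
\[
\min_{u^{(j)},\dots,u^{(m)}}\ \Big|\beta+\sum_{i=j}^mF_iu^{(i)}\Big|^2+\sum_{i=j}^mc_i|u^{(i)}|^2=\beta^TM_j\beta,
\]
and the minimizer is linear in $\beta$. Apply this with $\beta=ZG_j\hat\xi_j$. For fixed $Z$, the minimum of the last two terms of (\ref{static}) is then
\begin{align*}
&\|T+Z\|_F^2+\nu\|Z\|_F^2+\sum_{j=1}^m\Big((1-\pi_j)\|ZG_j\|_F^2+\pi_j\langle Z,M_jZH_j\rangle\Big)\\
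&\qquad+c_0\lambda^{-2}\Big((1+\nu)\|Z\|_F^2+\sum_{j=1}^m\|ZG_j\|_F^2\Big)
=\|T\|_F^2+2\langle T,Z\rangle+\langle Z,\mathcal LZ\rangle .
\end{align*}
Completing the square gives (\ref{Jstar}) and (\ref{gap}). \hfill$\square$

\subsection{Finding the Rank of a Procedure}
Let $h(a,b)$ be an analytic function of two groups of variables. At a given point, define
\[
\rho_k(h)=\operatorname{rank}\big[\partial_a^\mu\partial_b^{\mu'}h\big]_{|\mu|\le k,\ |\mu'|\le k},
\]
where the multi-indices $\mu$ and $\mu'$ label the rows and the columns. We need three properties.
\begin{itemize}
\item[(R1)] $\rho_k$ is subadditive. If $h$ agrees up to order $2k$ with a sum of $p$ products $h'(a)h''(b)$, then $\rho_k(h)\le p$.
\item[(R2)] $\rho_k$ does not increase if $h$ is multiplied by a function of $a$ alone or of $b$ alone, or under analytic substitutions $a=a(\tilde a)$, $b=b(\tilde b)$.
\item[(R3)] If $h$ is analytic on a connected open set and $\rho_k(h)\le p$ on a nonempty open subset, then $\rho_k(h)\le p$ everywhere.
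\end{itemize}
Property (R1) holds because a product gives a matrix of rank at most one. For (R2), the product and chain rules multiply the matrix from the left and from the right. For (R3), the minors of order $p+1$ are analytic.

\begin{lemma}\label{lem:proc}
Let a procedure of length $L$ be defined at $a_0\oplus b_0$, and let $E$ be a constant direction in $\Omega_n$. Expand a scalar or a matrix entry that it produces at the plant $a\oplus b+sE$ as
\[
g_0(a,b)+sg_1(a,b)+s^2g_2(a,b)+\cdots .
\]
Then $\rho_k(g_1),\rho_k(g_2)\le ck^{2L}$ at $(a_0,b_0)$ for all $k\ge1$. The constant $c$ depends only on the number of steps, free or charged, and on the sizes of the matrices.
\end{lemma}

\noindent\textit{Proof.}
Let there be $L_1$ function steps and $L_2$ reads. All constants in the proof depend only on the quantities named in the lemma.

\emph{Step 1: the procedure at $s=0$.} Regard the results $\sigma=(\sigma_1,\dots,\sigma_{L_2})$ of the reads as independent variables, close to their values at $a_0\oplus b_0$. Call an analytic function of $(a,\sigma)$ a \emph{left function}, and an analytic function of $(b,\sigma)$ a \emph{right function}. Complex values are allowed. Every available scalar is a function of $\sigma$, so it is of both kinds.

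List the first $n'$ coordinates of every block before all the others. Each matrix in the procedure then has the form
\begin{equation}\label{splitform}
M_0=M'(a,\sigma)\oplus M''(b,\sigma).
\end{equation}
This holds for the data, and every step that produces a matrix preserves it. A linear functional of (\ref{splitform}) is the sum of a left and a right function. The true values of the reads are therefore determined by equations
\begin{equation}\label{reads}
\sigma_j=\alpha_j(a,\sigma_1,\dots,\sigma_{j-1})+\beta_j(b,\sigma_1,\dots,\sigma_{j-1}),\qquad j=1,\dots,L_2 .
\end{equation}

\emph{Step 2: the coefficients of $s$ and $s^2$.} Let $\mathcal C_p$ be the class of analytic functions of $(a,b,\sigma)$ that, for every $k\ge1$, agree up to order $2k$ at the base point with a sum of $O(k^p)$ products of a left and a right function. The class $\mathcal C_p$ is closed under sums, and $\mathcal C_p\mathcal C_{p'}\subset\mathcal C_{p+p'}$. We claim that, after $j$ function steps, the coefficients of $s$ and of $s^2$ in all quantities are obtained by substituting (\ref{reads}) into members of $\mathcal C_j$ and $\mathcal C_{2j}$, respectively.

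For the data, these coefficients are constants. In any step, a new coefficient of $s$ is a linear combination of old coefficients of $s$. A new coefficient of $s^2$ is a linear combination of old coefficients of $s^2$ and of products of two old coefficients of $s$.

For a free step or a read, the multipliers in these combinations are functions of $\sigma$, or polynomials in the entries of matrices (\ref{splitform}). They belong to $\mathcal C_0$, and the claim is preserved.

For a function step applied to $M_0+sM_1+s^2M_2+\cdots$, put $\mathcal R=(zI-M_0)^{-1}$. The two new coefficients are
\[
\frac1{2\pi\mathrm i}\oint f\,\mathcal RM_1\mathcal R\,dz,\qquad
\frac1{2\pi\mathrm i}\oint f\,\big(\mathcal RM_2\mathcal R+\mathcal RM_1\mathcal RM_1\mathcal R\big)\,dz,
\]
over a contour that is fixed near the base point. By (\ref{splitform}), each nonzero multiplier is a constant times
\begin{equation}\label{mult}
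\oint f(z)\,\phi'(z,a,\sigma)\,\phi''(z,b,\sigma)\,dz,
\end{equation}
where $\phi'$ and $\phi''$ are products of at most three entries of $(zI-M')^{-1}$ and of $(zI-M'')^{-1}$, respectively.

Let $\bar M$ be the value of $M'$ at the base point, and let $\chi$ be its characteristic polynomial. Up to order $2k$, uniformly on the contour,
\[
(zI-M')^{-1}\equiv\sum_{i=0}^{2k}(zI-\bar M)^{-1}\big[(M'-\bar M)(zI-\bar M)^{-1}\big]^i .
\]
Multiplied by $\chi(z)^{2k+1}$, the right side is a polynomial in $z$ of degree at most $(2k+1)\deg\chi$. Hence, up to order $2k$,
\[
\phi'\equiv\chi(z)^{-3(2k+1)}\sum_{i=0}^{3(2k+1)\deg\chi}z^i\phi_i(a,\sigma)
\]
with left functions $\phi_i$. Insert this into (\ref{mult}) and take the $\phi_i$ out of the integral. The remaining integrals are right functions, so (\ref{mult}) belongs to $\mathcal C_1$. The new coefficients thus lie in $\mathcal C_{j+1}$ and in $\mathcal C_{2j+1}\subset\mathcal C_{2j+2}$. This proves the claim.

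\emph{Step 3: elimination of the reads.} Substitute (\ref{reads}) for $j=L_2,L_2-1,\dots,1$, in this order. Let $\bar\alpha_j,\bar\beta_j$ be the values of $\alpha_j,\beta_j$ at the base point. After the substitution of $\sigma_j$, expand each left function in powers of $\beta_j-\bar\beta_j$. The coefficients are left functions that do not involve $\sigma_j$, and only $2k+1$ terms matter up to order $2k$. In the same way, expand each right function in powers of $\alpha_j-\bar\alpha_j$.

One product is thereby replaced by at most $(2k+1)^2$ products that do not involve $\sigma_j$. Errors of order higher than $2k$ remain so, because the substitution is analytic and preserves the base point. In the end, $g_1$ and $g_2$ agree up to order $2k$ with sums of $O(k^{2L_1+2L_2})$ products $h'(a)h''(b)$. Now apply (R1). \hfill$\square$

\subsection{Finding the Rank of the Optimal Controller}
For symmetric $r\times r$ matrices with $\|M_1\|,\|M_2\|<1$ and $\|\Sigma_1\|,\|\Sigma_2\|<1/2$, define
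\[
\mathcal TY=Y+M_1Y\Sigma_1+M_2Y\Sigma_2,\qquad
h(M,\Sigma)=\langle e_1e_1^T,\mathcal T^{-1}(e_1e_1^T)\rangle .
\]
The function $h$ is analytic on this convex set. Its two groups of variables are $M=(M_1,M_2)$ and $\Sigma=(\Sigma_1,\Sigma_2)$.

\begin{lemma}\label{lem:words}
Let $p=r(r-1)/2$. At the origin,
\[
\rho_k(h)\ge\binom{\lfloor k/(4r)\rfloor+p}{p}.
\]
\end{lemma}

\noindent\textit{Proof.}
For a word $\mathbf w=(i_1,\dots,i_l)$ in the letters $1,2$, put $\varphi_{\mathbf w}(M)=e_1^TM_{i_1}\cdots M_{i_l}e_1$. The Neumann series and the symmetry of the $\Sigma_i$ give
\begin{equation}\label{series}
h(M,\Sigma)=\sum_{l\ge0}(-1)^l\sum_{|\mathbf w|=l}\varphi_{\mathbf w}(M)\varphi_{\mathbf w}(\Sigma).
\end{equation}
The polynomial $\varphi_{\mathbf w}$ is homogeneous of degree $|\mathbf w|$, so the matrix of Taylor coefficients of $h$ is block diagonal by degree. Its $l$th block is $(-1)^l\Phi_l\Phi_l^T$, where the columns of $\Phi_l$ are the coefficient vectors of the $\varphi_{\mathbf w}$ with $|\mathbf w|=l$. Since $\Phi_l$ is real,
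\[
\rho_k(h)=\dim\operatorname{span}\{\varphi_{\mathbf w}:|\mathbf w|\le k\}.
\]

Restricting these polynomials to an affine subspace cannot increase this dimension. Take $M_1=\operatorname{diag}(1,\dots,r)$. Let the first row and column of $M_2$ consist of ones, and leave its $p$ entries $x_{ij}$, $2\le i\le j\le r$, free. Each $P_i=e_ie_i^T$ is a polynomial in $M_1$ of degree at most $r-1$, and
\[
P_1M_2P_iM_2P_jM_2P_1=x_{ij}P_1 .
\]
The left side is a linear combination, with constant coefficients, of words of length at most $4r$. By multiplying such expressions, we find every monomial in the $x_{ij}$ of degree at most $k/(4r)$ in the restricted span. \hfill$\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}(iii) and (iv).}
We may assume $r\ge2$. Take $m=2$ and $\lambda=1$. Use the first placement for (iii) and the second for (iv). By the choice of $r$, registers of size $r$ fit into $n'$ coordinates per node. Let $a(F)\in\Omega_{n'}$ be the plant with parameters $F=(F_1,F_2)$, $G=0$, $T=0$. Let $b(G)\in\Omega_{n''}$ be the plant with parameters $F=0$, $G=(G_1,G_2)$, $T=0$.

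Up to the order of the coordinates in each node, $a(F)\oplus b(G)$ is a plant of the same family. It has registers of size $2r$, parameters $F_j\oplus0$ and $0\oplus G_j$, and $T=0$. For a constant $r\times r$ matrix $\Theta$, let $E$ be the direction that adds
\[
\begin{bmatrix}0&\Theta\\0&0\end{bmatrix}
\]
to the entries of $A$ that hold $T$.

For arbitrary $(a,b)\in\Omega_{n'}\times\Omega_{n''}$, consider the true solution at the plant $a\oplus b+sE$. If the procedure returns $\Gamma^*$, let $g(a,b)$ be the coefficient of $s$ in any entry of $\Gamma^*$. If it returns $J^*$, let $g(a,b)$ be the coefficient of $s^2$ in $J^*$. By Lemma~\ref{lem:analytic}, $g$ is analytic on the connected set $\Omega_{n'}\times\Omega_{n''}$. By Lemma~\ref{lem:proc}, $\rho_k(g)\le ck^{2L}$ at all points near the given split plant, with one constant $c$. By (R3), this holds on the whole set. By (R2), it also holds for $g(a(F),b(G))$, at every $(F,G)$.

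We now identify these functions by Lemma~\ref{lem:plant}. For $a(F)\oplus b(G)+sE$, all coefficient matrices in (\ref{Lop}) are block diagonal, so the operator acts separately on the four blocks of $Z$. On the upper right block, it is the operator $\mathcal L$ of size $r$ formed from $F$ and $G$. Hence the coefficient of $s$ in a block of $\Gamma^*$ is $-\mathcal L^{-1}\Theta$, and the coefficient of $s^2$ in $J^*$ is
\[
6\|\Theta\|_F^2-\langle\Theta,\mathcal L^{-1}\Theta\rangle .
\]
Since $\mathcal L$ is self-adjoint, polarization recovers its inverse from finitely many choices of $\Theta$. In either case, every matrix entry of $\mathcal L^{-1}$ has $\rho_k=O(k^{2L})$, uniformly in $(F,G)$.

Put $\Sigma_j=\pi_jD^{-1/2}H_jD^{-1/2}$. Then $\mathcal L(YD^{-1/2})=(\mathcal TY)D^{1/2}$, and so
\[
\mathcal T^{-1}\Theta=\big(\mathcal L^{-1}(\Theta D^{1/2})\big)D^{1/2}.
\]
The matrix $D$ depends only on $G$. By (R1) and (R2), $h$ has $\rho_k=O(k^{2L})$ as a function of $(F,G)$, again uniformly.

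It remains to change variables. On the open set $0\prec M_1\prec M_2\prec I$, the relation (\ref{Mj}) is solved analytically by
\[
F_1=\big(c_1(M_1^{-1}-M_2^{-1})\big)^{1/2},\qquad F_2=\big(c_2(M_2^{-1}-I)\big)^{1/2}.
\]
The map $(H_1,H_2)\mapsto(\Sigma_1,\Sigma_2)$ of pairs of symmetric matrices has an invertible derivative at zero, where $D$ is a positive multiple of $I$. It therefore has a local analytic inverse. For small $\Sigma_j\succ0$ we get $H_j\succ0$, and we can take $G_j=H_j^{1/2}$.

By (R2), $\rho_k(h)=O(k^{2L})$ uniformly on a nonempty open set of $(M,\Sigma)$. By (R3), the same bound holds at the origin. Letting $k\to\infty$ in Lemma~\ref{lem:words} gives $2L\ge r(r-1)/2$. \hfill$\square$

\subsection{Finding a Plant for a Given Equation}
We now prove Theorem~\ref{thm:univ}.

\subsubsection{Reduction to Six Terms}
Let $r=2qd$, and partition an $r\times r$ matrix $Z$ into four blocks $Z_{11},Z_{12},Z_{21},Z_{22}$ of size $qd$. Let $\Delta$ be the matrix of size $qd$ with blocks $I_d$ on its first block subdiagonal and zeros elsewhere. Let $\mathsf A$ be the block row of the $\mathsf A_i$, and $\mathsf B$ the block column of the $\mathsf B_i$. Consider the six expressions
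\begin{equation}\label{six}
\begin{gathered}
Z_{12},\qquad Z_{21},\qquad
\begin{bmatrix}I&I\end{bmatrix}Z\begin{bmatrix}I\\-I\end{bmatrix},\qquad
\begin{bmatrix}\Delta&I\end{bmatrix}Z\begin{bmatrix}I\\-\Delta\end{bmatrix},\\
\begin{bmatrix}\Delta^T&I\end{bmatrix}Z\begin{bmatrix}I\\-\Delta^T\end{bmatrix},\qquad
\begin{bmatrix}\mathsf A&0\end{bmatrix}Z\begin{bmatrix}\mathsf B\\0\end{bmatrix}.
\end{gathered}
\end{equation}
The $j$th can be written as $2q\,U_jZV_j$ with $\|U_j\|,\|V_j\|\le1$. At $Z^*=I_{2q}\otimes X^*$, the first five vanish and the sixth equals $\mathsf C$. Thus the operator
\[
\mathcal NZ=\sum_{j=1}^6U_j^TU_jZV_jV_j^T
\]
satisfies $\mathcal NZ^*=\tilde{\mathsf C}$, where $\tilde{\mathsf C}=U_6^T\mathsf CV_6^T/(2q)$. We claim that
\begin{equation}\label{coercive}
\mathcal N\succeq\gamma I,\qquad\gamma=(160\kappa q^5)^{-2}.
\end{equation}

Let $\tau$ be the largest Frobenius norm of the expressions (\ref{six}). The first three give $\|Z_{11}-Z_{22}\|_F\le3\tau$. The next two then show that the commutators of $Z_{11}$ with $\Delta$ and with $\Delta^T$ have Frobenius norm at most $6\tau$.

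The matrix with $I_d$ in block position $(i,j)$ and zeros elsewhere is $E_{ij}=\Delta^{i-1}(\Delta^T)^{q-1}\Delta^{q-j}$. It is a product of at most $3q$ such contractions, so its commutator with $Z_{11}$ has Frobenius norm at most $18q\tau$. If $X$ is the leading $d\times d$ block of $Z_{11}$, then
\[
\|Z_{11}-I_q\otimes X\|_F=\Big\|\sum_{i=1}^q(Z_{11}E_{i1}-E_{i1}Z_{11})E_{1i}\Big\|_F\le18q^2\tau .
\]
Since $\|\mathsf A\|,\|\mathsf B\|\le\sqrt q$, the sixth expression gives $\|\sum_i\mathsf A_iX\mathsf B_i\|_F\le19q^3\tau$. Hence $\|X\|_F\le19\kappa q^3\tau$ and $\|Z_{11}\|_F\le37\kappa q^4\tau$. Finally,
\[
\|Z\|_F\le2\|Z_{11}\|_F+5\tau\le80\kappa q^4\tau .
\]
As $\langle Z,\mathcal NZ\rangle\ge\tau^2/(2q)^2$, this proves (\ref{coercive}).

\subsubsection{Choice of the Parameters}
Use the first placement with $m=6$, so that $n=64r=128qd$. Put
\[
\delta=\frac{\varepsilon\gamma}{12q\kappa},\qquad
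\mu_j=\Big(\frac\delta3\Big)^{7-j},\qquad
\lambda^2=\frac{135}{\delta\mu_1}.
\]
Let $M_j=\mu_j(U_j^TU_j+\delta I)$ for $1\le j\le6$, and $M_7=I$. Since $\delta\mu_jI\preceq M_j\preceq2\mu_jI$, we have $0\prec M_1\prec\dots\prec M_7$. Choose the $F_j$ by Cholesky factorization, and set
\[
F_jF_j^T=c_j\big(M_j^{-1}-M_{j+1}^{-1}\big),\qquad
G_j=\frac{\lambda}{\sqrt{\pi_j\mu_j}}\begin{bmatrix}V_j&0\end{bmatrix},\qquad
T=-\lambda^2\tilde{\mathsf C}.
\]
Then (\ref{Mj}) holds with these $M_j$.

The construction takes $O(r^3)$ operations. The number $\lambda$ and the norms of all parameters are bounded by a fixed power of $2q\kappa/\varepsilon$. Since $A^{11}=0$, the cost of the zero controller is at most $d$ times such a power. This proves part (i).

By (\ref{Lop}),
\[
\mathcal L=\lambda^2(\mathcal N+\mathcal E),\qquad
\mathcal EZ=Z\Big(\delta\sum_{j=1}^6V_jV_j^T+\lambda^{-2}D\Big).
\]
Here $c_0=8$, $\nu=2$, $\pi_j\ge1/2$ and $\|H_j\|\le2\lambda^2/\mu_1$. So (\ref{D}) gives
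\[
\|D\|\le27+108/\mu_1\le\delta\lambda^2,
\]
and therefore $0\preceq\mathcal E\preceq7\delta I$. We have $Z^\circ-Z^*=-(\mathcal N+\mathcal E)^{-1}\mathcal EZ^*$ and $\|Z^*\|_F\le\sqrt{2q}\,\kappa$. Hence
\[
\|Z^\circ-Z^*\|_F\le7\sqrt{2q}\,\kappa\delta/\gamma .
\]
If $J\le J^*+1$, then (\ref{gap}) and (\ref{coercive}) give $\|Z-Z^\circ\|_F\le1/(\lambda\sqrt\gamma)\le\delta/\gamma$. Adding the two bounds, we obtain $\|Z-Z^*\|_F\le12q\kappa\delta/\gamma=\varepsilon$. Taking $\Gamma_0$ to be the leading $d\times d$ block of $Z/\lambda$ proves part (ii). \hfill$\square$

\section{Discussion}
Lemma~\ref{lem:plant} shows where the coupling comes from. The downstream controller acts early, on a mixture of signals that the upstream controller learns one at a time. The later a signal is learned, the fewer inputs remain to correct the early action. Each instant therefore contributes a term $M_jZH_j$, with a cost-to-go on the left and a covariance on the right. One such instant leads to a Sylvester equation. Two are enough for Theorem~\ref{thm:main}, and six for Theorem~\ref{thm:univ}. No instability, correlated noise or coupled weight is needed. With independent noises, an exact upstream sensor removes the effect, since the downstream measurements then reveal nothing new about the upstream state.

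Theorem~\ref{thm:main} counts charged steps, and it is not a bound on the number of arithmetic operations. A Kronecker product of two data blocks is not a free step, which is why vectorization has length of order $n^2$. The theorem applies to algorithms with branching if their tests have a constant outcome near some split plant. It does not cover formulas that break down at every split plant, or procedures that call a semidefinite program. In particular, it is consistent with the use of linear matrix inequalities, which was suggested in \cite{gk} and carried out for the nested $\mathcal H_\infty$ problem in \cite{scherer}. We have not tried to optimize the constants.

Theorem~\ref{thm:univ} applies to every method. Suppose that the two-systems problem could be solved with $n^3$ operations, up to factors that are polylogarithmic in $n$, in the size of the entries and in the inverse accuracy. Then (\ref{lme}) could be solved with $(qd)^3$ operations, up to factors that are polylogarithmic in $qd\kappa/\varepsilon$. Cubic algorithms exist for systems of matrix equations with two terms each \cite{deteran}. We know of none with this guarantee for three or more terms; see \cite{simoncini,voet} for the available methods. The plants in the reduction have large entries, so the theorem does not rule out fast iterative synthesis for well-scaled plants.

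Finally, both constructions use a number of inputs and outputs that is proportional to the number of states. We do not know the least length of a procedure for two large subsystems that have only a few sensors and actuators.

\end{document}
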